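# A separability theorem for nonlinear convolutive cascades of arbitrary depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies blind source separation for mixtures that alternate any number of unknown multichannel filters and unknown componentwise nonlinearities. The demixing network mirrors the mixture: it has the same number of stages, but its blocks are otherwise free. Filters are rational and invertible, nonlinearities are smooth diffeomorphisms under polynomial growth bounds, and the driving noises have smooth positive densities and finite moments. The inverse of each filter that feeds a nonlinearity must have a pole in every row and column.

Two results are proved. First, white independent outputs identify the sources and every stage, provided that no inverse nonlinearity and no source log-density is locally polynomial. For FIR mixing, only degrees up to two need be excluded. Second, mutual independence of the output processes already implies separation, without whiteness. This further requires analytic nonlinearities, meromorphic score functions with poles, and a pole in every entry of the inverse of the filter next to the sources. Both results can fail if the demixing network has one more stage.

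*Keywords:* Blind source separation; Nonlinear ICA; Convolutive mixtures; Mirror model; Score functions; Volterra kernels

## 1. Introduction

Independent component analysis (ICA) recovers hidden sources by making the outputs of a demixing system independent. For linear systems and non-Gaussian sources this is justified by classical uniqueness theorems, both static [3] and convolutive [4,5]. For unrestricted nonlinear systems there are infinitely many spurious solutions [6].

One remedy is to restrict the structure. Uniqueness is known for post nonlinear (PNL) mixtures [7,8], and related work treats convolutive PNL mixtures [9] and Wiener systems [10]. Blind identification of a polynomial between two filters was studied for circular inputs in [11].

Vigliano, Parisi and Uncini [1] considered a PNL mixture followed by a convolutive channel, and stated a uniqueness result for white bounded sources. Their design rule is the *mirror model* [2]: the demixing network repeats the blocks of the mixture in reverse order. The question behind this rule is whether it remains valid as the mixture grows more complex. A mixture and its mirror together have twice the depth of the mixture, and the additional free functions might produce independent outputs that are still mixed.

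Other results address different settings. Uniqueness from input–output data is known for one nonlinearity between two filters [12], for cascades with power nonlinearities [13] and for generic deep sigmoidal networks [14]. Blind results cover memoryless mixing of temporally structured sources [15,16], nonlinear autoregressions with modulated innovations [17,18], and static piecewise affine maps of Gaussian mixtures [19,20]. None of these treats a stationary source hidden behind several unknown nonlinear stages with memory.

In this paper the mirror rule is proved at every depth, when the inner filters have zeros and the nonlinearities and sources meet the smoothness and nondegeneracy conditions of Section 2. These conditions are explicit. Different stages may share zeros and poles, the filters need not be minimum phase, and no nondegeneracy is required of the mirror. Static inner filters are excluded, so the model of [1] is covered for coloured sources but not for white ones.

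The proof examines the poles of the Volterra kernels of the log-likelihood. A zero of a mixing filter creates a mode that the sensors do not see. Unless the mirror reproduces that mode, it generates relations among all derivatives of the source log-densities. If the mirror does reproduce it, a relation appears one stage closer to the sensors, and the argument repeats.

Several ingredients are borrowed. Kernels are computed by harmonic probing [21], and their factorization on poles is familiar from tree-level Feynman diagrams. Recovering layers from complex singularities is in the spirit of [14]. The use of mixed derivatives of a log-density follows [7], and the linear independence step of Appendix D resembles the variability argument of [22].

## 2. Nonlinear convolutive mixing model

### 2.1. Model description

Signals belong to the Fréchet space $\mathcal X$ of sequences $w:\mathbb Z\to\mathbb R^N$ with $\sup_n e^{-\varepsilon|n|}|w[n]|<\infty$ for all $\varepsilon>0$. Zeros and poles in $z$ are counted only in $\mathbb C\setminus\{0\}$.

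A *filter* is an invertible $N\times N$ matrix $H(z)$ of real rational functions such that neither $H$ nor $H^{-1}$ has a pole on $|z|=1$. It acts by convolution with its Laurent coefficients on that circle. It is *FIR* if it has no pole. It is *trivial* if it equals $P\Lambda D$, with $P$ a permutation, $\Lambda$ a constant diagonal matrix and $D$ a diagonal matrix of integer delays.

A *distortion* $F=(f_1,\dots,f_N)$ acts on each sample componentwise. Each $f_i$ is a $C^\infty$ diffeomorphism of $\mathbb R$, and $f_i^{-1}$, $1/f_i'$ and $f_i''$ are polynomially bounded. Distortions form a group. Filters and distortions are homeomorphisms of $\mathcal X$ that commute with the shift.

The variables $s_i[n]$ are mutually independent. Each has density $e^{\varphi_i}$ and finite moments of all orders, with $\varphi_i$ smooth and the score $\varphi_i'$ polynomially bounded. A mixture of depth $d$ and its mirror are the compositions

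$$x=Z_0F_1Z_1\cdots F_dZ_d\,s,\tag{1}$$

$$y=W_dG_d\cdots W_1G_1W_0\,x,\tag{2}$$

where $Z_k,W_k$ are filters and $F_k,G_k$ are distortions. Coloured ARMA sources $h_i(z)s_i$ are included by absorbing $\operatorname{diag}(h_i)$ into $Z_d$.

Write $K_k=Z_k^{-1}$ and $\gamma_{k,i}=f_{k,i}^{-1}$. The internal signals are

$$u_0=K_0x,\qquad u_k=K_kF_k^{-1}(u_{k-1}),\qquad v_0=W_0x,\qquad v_k=W_kG_k(v_{k-1}),$$

so that $u_d=s$ and $v_d=y$.

### 2.2. Source separability

**Proposition 1.** *Given the mixture (1) and any mirror (2), assume that:*

- *(a) for $1\le k\le d$, every row and every column of $Z_k^{-1}$ has a pole;*
- *(b) no $\gamma_{k,i}$ and no $\varphi_i$ agrees on an interval with a polynomial of degree at most two; unless $Z_1,\dots,Z_d$ are all FIR, none agrees on an interval with a polynomial of any degree.*

*Then the variables $y_i[n]$ are mutually independent if and only if*

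$$y=P\Lambda D\,s+b\tag{3}$$

*for a trivial filter $P\Lambda D$ and a constant $b$. In that case $v_k$ and $G_k(v_{k-1})$ equal $u_k$ and $F_k^{-1}(u_{k-1})$, respectively, up to trivial filters and additive constants, for every $k$.*

**Proof.** See Appendix C.

For FIR mixing with analytic $f_{k,i}$ and $\varphi_i$, assumption (b) says exactly that no nonlinearity is affine and no source is Gaussian.

The next proposition is the main result. It places no restriction on the temporal structure of the outputs.

**Proposition 2.** *In addition to (a) and (b), assume that:*

- *(c) if $d\ge1$, every entry of $Z_d^{-1}$ has a pole;*
- *(d) the distortions in (1) and (2) are real analytic;*
- *(e) each score $\varphi_i'$ extends to a meromorphic function on $\mathbb C$ with at least one pole.*

*Then the processes $y_1,\dots,y_N$ are mutually independent if and only if*

$$y_{\pi(i)}=\Psi_i(s_i),\qquad i=1,\dots,N,\tag{4}$$

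*where $\pi$ is a permutation and each $\Psi_i$ is a homeomorphism of scalar signals that commutes with the shift.*

**Proof.** See Appendix D.

Assumption (a) holds for FIR filters with at least two taps whose first and last taps are nonsingular. Indeed, the product of such a filter with a nonzero Laurent polynomial vector has terms of two different degrees, so it is never a unit vector. For FIR $Z_d$, assumption (c) holds if $\det Z_d$ has a zero at which no cofactor vanishes.

Assumption (e) holds for logistic sources and for non-Gaussian finite Gaussian mixtures. It also holds for any bounded nonconstant variable plus an independent Gaussian variable of arbitrarily small variance. In the last two cases the density is entire of order at most two and is not Gaussian, so it has a complex zero by Hadamard's theorem.

## 3. Demixing architectures

### 3.1. Depth of the network

**Corollary 1.** *If two mixtures satisfy (a) and (b) and give the same law of $x$, they have the same depth. Their sources and internal signals, as functions of $x$, agree up to trivial filters and constants.*

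**Proof.** Invert the shallower mixture and pad it with identity stages. This gives a mirror of the other mixture with white independent outputs. By Proposition 1 and (b), no distortion of that mirror is the identity. Hence no padding occurred, and Proposition 1 gives the rest. ∎

The depth of the mirror cannot be increased. Take $N\ge2$ logistic sources, and let $\Phi$ be the standard normal distribution function. The analytic function

$$\kappa(t)=\log\big(\Phi(t)/\Phi(-t)\big)$$

satisfies the growth conditions and sends the normal law to the logistic law. Follow the exact inverse of (1) by $\kappa^{-1}$ in each channel and a rotation through $\pi/4$ in two channels, as in the Gaussianization argument of [6]. This network has depth $d+1$ and white independent outputs, but (3) and (4) both fail.

The same construction fits in depth $d$ if some $F_k$ is affine, or if $Z_k=I$ for some $k\ge1$. Thus neither (a) nor (b) can simply be dropped.

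### 3.2. Convolutive mixing of PNL mixtures

**Corollary 2.** *Let $x=Z\,F(A\xi)$, where $Z$ is any filter and $A^{-1}$ is a constant matrix with no zero entry. Let $\xi_i=h_i(z)s_i$, where each scalar filter $h_i$ has a zero, and assume (b), (d) and (e). Then the outputs of $y=B\,G(Wx)$, with $B$ and $W$ filters, are independent processes if and only if each is an invertible transformation of a different source $\xi_i$.*

**Proof.** Apply Proposition 2 with $d=1$ and $Z_1=A\operatorname{diag}(h_i)$. ∎

This is the architecture of [1], with sources that are not white. The nonlinearities $r+2r^3$ and $r/2+\tanh 7r$ used there satisfy (b) and (d).

## 4. Conclusion

Under (a) and (b), a mirror with white independent outputs inverts every stage of the mixture. Under (a)–(e), independence between the output channels suffices for separation. Both statements hold at any depth.

The results concern exact, noiseless laws and smooth networks. They do not address the convergence of learning algorithms. Static or all-pole inner filters remain outside their scope.

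## Appendix A. The independence equations

Replace $x$ by $W_0x$ and $Z_0$ by $W_0Z_0$, so that from now on $W_0=I$. Put $r_k=G_k(v_{k-1})$. Every internal signal is a function of $x$, and equally of $y$. Define the scalar signal

$$e=\sum_i\varphi_i(u_{d,i})+\sum_{k=1}^d\sum_i\Big(\log|\gamma_{k,i}'(u_{k-1,i})|-\log|g_{k,i}'(v_{k-1,i})|\Big).$$

For $p$-periodic $y$, let $E_p(y)=\sum_{n=1}^p e[n]$.

**Proposition A.** *If the output processes are independent, each $E_p$ is a sum of functions of single channels $y_\alpha$. If all the variables $y_\alpha[n]$ are independent, there are smooth functions $\tilde\varphi_\alpha$ such that $E_p(y)-\sum_{n=1}^p\sum_\alpha\tilde\varphi_\alpha(y_\alpha[n])$ is constant for each $p$.*

**Proof.** The law of $s$ charges every nonempty open subset of $\mathcal X$. Indeed, the probability that $|s[n]-w[n]|<\delta e^{\varepsilon|n|}$ for all $n$ is a product of positive factors whose differences from one are summable. The law of $y$ therefore has full support too. All internal signals are stationary and have finite moments.

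A test function $\chi$ is a $C^1$ function of finitely many samples, polynomially bounded together with its gradient. Call a continuous map $S:\mathcal X\to\mathcal X$ that commutes with the shift a *score* for a process $w$ if $S(w)[0]$ has finite moments and

$$\mathbb E\,\nabla_{w[n]}\chi(w)=-\mathbb E\,\chi(w)S(w)[n]\tag{A.1}$$

for all $\chi$ and $n$. Integration by parts shows that $(\varphi_i'(s_i))_i$ is a score for $s$.

Suppose that $w'$ has a score $S'$. If $w'=Hw$, apply (A.1) for $w'$ to $\chi(H^{-1}w')$. This is justified by truncating the impulse response and using the moment bounds. It gives the score

$$S(w)=H(1/z)^TS'(Hw).$$

If $w'=G(w)$, apply (A.1) for $w'$ to $\chi(w)g_i'(w_i[n])$. It gives

$$S_i(w)=g_i'(w_i)\,S_i'(G(w))+g_i''(w_i)/g_i'(w_i).$$

Following the cascade from $s$ to $y$ produces a score $S$ for $y$. These two formulas are also the chain rule for $E_p$, so $S=\nabla E_p$ on $p$-periodic signals.

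Split the coordinates of $y$ into independent groups $y'$ and $y''$, with $y_\alpha[n]$ in the first group. Testing (A.1) on products $\chi'(y')\chi''(y'')$ gives

$$S_\alpha(y)[n]=\mathbb E\big(S_\alpha(y)[n]\mid y'\big)\quad\text{almost surely}.$$

By continuity and full support, $S_\alpha(y)[n]$ does not depend on $y''$ anywhere on $\mathcal X$.

Taking $y'=y_\alpha$ proves the first assertion. Taking $y'=y_\alpha[n]$ gives $S_\alpha(y)[n]=\tilde\varphi_\alpha'(y_\alpha[n])$. This function is smooth, as one sees on constant signals, and the second assertion follows. ∎

## Appendix B. Volterra kernels and their poles

Two arrangements are used:

- With *input $x$* there are two cascades, with filter outputs $u_0,\dots,u_d$ and $v_0,\dots,v_d$.
- With *input $y$* there is one cascade, with filter outputs $r_d,\dots,r_1,u_0,\dots,u_d$.

A *node* is one component of a filter output. Its *predecessors* are the nodes of the earlier filters in the same cascade. A set of nodes is *closed* if it contains the predecessors of its members. Let $\Pi$ be the finite set of poles of the filters in the arrangement. No point of $\Pi$ has modulus one.

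Fix a constant input, called the *operating point*, and let $\bar q$ be the resulting value at a node $q$.

A *tone set* is a nonempty finite set $I$ whose elements $j$ each carry a channel $\alpha_j$ and a variable $z_j$. It is *mixed* if at least two channels occur. Write $z_B=\prod_{j\in B}z_j$.

A *series* $\sigma$ assigns to each $I$ a rational function $\sigma\langle I\rangle$ of these variables. The series of input channel $\alpha$ equals $1$ on a single tone in channel $\alpha$, and $0$ on every other tone set. For $h\in\mathbb C(z)$ and smooth $a$, set

$$(h\sigma)\langle I\rangle=h(z_I)\,\sigma\langle I\rangle,\qquad a(q)\langle I\rangle=\sum_{\mathcal P}a^{(|\mathcal P|)}(\bar q)\prod_{B\in\mathcal P}q\langle B\rangle,\tag{B.1}$$

where $\mathcal P$ runs over the partitions of $I$. These rules give the Volterra kernels of each signal, and a signal and its series are denoted by the same letter.

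If the $z_j$ are $p$th roots of unity, the chain rule identifies $z_I^n\sigma\langle I\rangle$ with a mixed derivative of $\sigma[n]$ on $p$-periodic inputs. The directions of differentiation are the sequences $z_j^n$ in channels $\alpha_j$. Tuples of roots of unity are Zariski dense, also within $\{z_I=1\}$.

The following spaces will be needed:

- $\mathcal N_\omega$ consists of the series for which no $\sigma\langle I\rangle$ has a pole along $z_I=\omega$. For $\mathcal N_\omega^{\rm mix}$, this is required only of mixed $I$.
- $\mathcal D(Q)$ is the $\mathbb C(z)$-span of the input channels and of all $a(q)$ with $q\in Q$ and $a$ smooth.
- $M_\rho(Q)=\mathcal N_\rho+\sum_{q\in Q}\mathcal O_\rho\,q$, where $\mathcal O_\rho$ is the ring of rational functions regular at $\rho$.

Three facts follow from (B.1).

**(F1)** A node whose predecessors lie in $Q$ belongs to $\mathcal D(Q)$.

**(F2)** For every $\omega$, $a(q)-a'(\bar q)q\in\mathcal N_\omega$, since each factor $q\langle B\rangle$ with $B\ne I$ omits a variable. By induction, nodes have poles along $z_I=\rho$ only for $\rho\in\Pi$, with orders bounded independently of $I$. Thus $M_\rho(Q)/\mathcal N_\rho$ is finite dimensional, and is zero for $\rho\notin\Pi$.

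**(F3)** For $\sigma\in\mathcal D(Q)$, denominators are products of monomials and factors $z_B-\theta$. Here $B\subset I$, and $\theta$ lies in a finite set $\Pi_\sigma\supset\Pi$ independent of $I$.

Differentiating Proposition A gives, for white independent outputs and for independent output processes respectively,

$$(z-1)^{-1}\Big(e-\sum_\alpha\tilde\varphi_\alpha(v_{d,\alpha})\Big)\in\mathcal N_1\qquad(\text{input }x),\tag{B.2}$$

$$(z-1)^{-1}e\in\mathcal N_1^{\rm mix}\qquad(\text{input }y).\tag{B.3}$$

**Proposition B.** *Let $Q$ be closed, let $\sigma\in\mathcal D(Q)$, and let $S,T$ be disjoint tone sets. Then*

$$\sigma\langle S\cup T\rangle=\sum_{q\in Q}A_q(z_S)\,q\langle S\rangle+R.\tag{B.4}$$

*Each $A_q(\zeta)$ is rational in $\zeta$ and the variables of $T$, and is otherwise independent of $S$. All terms have denominators as in (F3). Neither $A_q(z_S)$ nor $R$ has a pole along a hypersurface $z_S=\mathrm{const}\neq0$.*

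*For $\sigma=h\,a(q)$, the sum involves only $q$ and its predecessors, and*

$$A_q(\zeta)=h(\zeta z_T)\,a'(q)\langle T\rangle.$$

**Proof.** Use induction along the cascade. Input channels contribute zero. Multiplication by $h(z_Sz_T)$ preserves the assertion because $T$ is nonempty.

In the formula for $a(q)\langle S\cup T\rangle$, the partitions having $S$ as a block sum to $q\langle S\rangle\,a'(q)\langle T\rangle$. If $S$ lies strictly inside a block, expand that factor by (F1) and the induction hypothesis. Every other factor omits a variable of $S$, so it has no pole along $z_S=\mathrm{const}$. ∎

The next statement turns an unmatched pole into a sequence of relations. The symbol $\mathcal N$ may be read throughout as either $\mathcal N$ or $\mathcal N^{\rm mix}$, but $M_\rho$ keeps its definition.

**Proposition C.** *Let $Q$ be closed. Let $q_1,\dots,q_r$ be nodes outside $Q$ whose predecessors lie in $Q$, and put $Q'=Q\cup\{q_1,\dots,q_r\}$. Suppose that some $q_i\notin M_\rho(Q)$.*

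*Then $\rho\in\Pi$, and there is a nonzero $\lambda\in\mathbb C^r$ such that every relation*

$$\sum_i h_i\,a_i(q_i)\in\mathcal N_\omega+\mathcal D(Q)$$

*implies, for all $m\ge1$ and with $\omega_m=\omega\rho^{-m}$,*

$$\sum_i\lambda_i^m\,h_i(\rho^mz)\,a_i^{(m)}(q_i)\in\mathcal N_{\omega_m}+\sum_{q\in Q'}\mathbb C[z]\,q.\tag{B.5}$$

*For large $m$ the last sum can be omitted.*

**Proof.** By (F2), $\rho\in\Pi$. Put $M=M_\rho(Q)$ and $M'=M_\rho(Q')$. Multiplication by $z-\rho$ is nilpotent on the nonzero space $M'/M$. Hence there is a nonzero linear form $\ell$ on $M'$ that vanishes on $M+(z-\rho)M'$. Set $\lambda_i=\ell(q_i)$. Then $\lambda\ne0$, and for $h\in\mathcal O_\rho$,

$$\ell(hq)=0\quad(q\in Q),\qquad \ell(hq_i)=h(\rho)\lambda_i.\tag{B.6}$$

It suffices to prove (B.5) for $m=1$. By (F1) its last sum lies in $\mathcal D(Q)$, so the step can be repeated. The final assertion then follows from (F2), since $|\rho|\neq1$ gives $\omega_m\notin\Pi$ for large $m$.

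Write $\sigma=\sum_ih_ia_i(q_i)+\tau\in\mathcal N_\omega$ with $\tau\in\mathcal D(Q)$. Let $\sigma'$ be the left side of (B.5) for $m=1$.

On a tone set $S$, take as coordinates $\zeta=z_S$ and all but one of the $z_j$. Call the latter the auxiliary variables. A *sample* of a series is the coefficient of a negative power of $\zeta-\rho$ in one kernel, evaluated at one value of the auxiliary variables. Allow only values for which, at $\zeta=\rho$,

$$z_B\notin\Pi_\sigma\quad\text{and}\quad\omega_1z_B\notin\Pi_\sigma\qquad(\emptyset\ne B\subsetneq S).$$

These values are dense, so samples separate the points of the finite dimensional space $M'/\mathcal N_\rho$. Therefore $\ell$ is a finite linear combination of samples.

Fix a tone set $T$, mixed in the case of $\mathcal N^{\rm mix}$. Apply this combination of samples to the functions $\sigma\langle S\cup T\rangle$, treating the variables of $T$ as parameters. By (B.4) and (B.6), the result is $\sigma'\langle T\rangle$.

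Now use $\eta=z_T$ and generic values of the auxiliary variables on $T$. For each sample, $\sigma\langle S\cup T\rangle$ becomes a function of $(\zeta,\eta)$. By (F3), its poles near $(\rho,\omega_1)$ can lie only on

$$\zeta=\rho,\qquad \eta=\omega_1,\qquad \zeta\eta=\omega.$$

The third possibility is excluded by the hypothesis on $\sigma$, because $S\cup T$ is mixed whenever $T$ is. The function thus has a double Laurent expansion, whose coefficients can be extracted in either order.

Take the polar part in $\eta$ first, using (B.4) with $S$ and $T$ exchanged. For $\zeta\ne\rho$ close to $\rho$, this is the polar part of

$$\sum_{q\in Q'}A_q(\eta)\,q\langle T\rangle,$$

where $A_q$ is regular at $\omega_1$ and independent of $T$. Since the pole orders of the nodes are bounded, $A_q$ may be replaced by its Taylor polynomial at $\omega_1$ of a fixed degree. The coefficients of that polynomial are rational in $\zeta$.

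Extracting the sampled coefficients in $\zeta$ and combining them gives polynomials $p_q$, independent of $T$, such that

$$\sigma'\langle T\rangle-\sum_{q\in Q'} p_q(\eta)\,q\langle T\rangle$$

is regular along $\eta=\omega_1$. This is (B.5) for $m=1$. ∎

## Appendix C. Proof of Proposition 1

*Sufficient condition.* Outputs of the form (3) are independent. The choice $W_k=Z_k^{-1}$, $G_k=F_k^{-1}$ shows that a solution exists.

*Necessary condition.* The *degree* of $a$ at a node $q$ is the supremum of the $m\ge1$ with $a^{(m)}(\bar q)\ne0$, or zero if there is none. Put $\gamma_{d+1,i}=\varphi_i$.

Call an operating point *regular* if every $\gamma_{k+1,i}$ has degree at least three at $u_{k,i}$, and infinite degree when $Z_1,\dots,Z_d$ are not all FIR. Each map $\bar x\mapsto\bar u_k$ is a diffeomorphism of $\mathbb R^N$. By (b) and Baire's theorem, regular points are dense.

**Proposition D.** *Let $u=Kw$, where $w$ is the input and $K$ is a filter. Let $\sigma=\sum_ih_ia_i(u_i)$, and suppose that $h_j$ has a pole at $\omega$.*

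1. *If $a_j$ has degree at least two, then $\sigma\notin\mathcal N_\omega+\mathcal D(\emptyset)$.*
2. *If $a_j$ has degree at least three and $\sigma\in\mathcal N_\omega^{\rm mix}$, then row $j$ of $K$ has only one nonzero entry.*

**Proof.** Choose $m$ with $a_j^{(m)}(\bar u_j)\ne0$, taking $m\ge2$ for part 1 and $m\ge3$ for part 2. On $m$ tones,

$$\sigma\langle I\rangle=\sum_i h_i(z_I)\,a_i^{(m)}(\bar u_i)\prod_{l=1}^mK_{i\alpha_l}(z_l).\tag{C.1}$$

Multiply by $(K^{-1})_{\alpha_1j}(z_1)$, which is regular along $z_I=\omega$, and sum over $\alpha_1$. The result is

$$h_j(z_I)\,a_j^{(m)}(\bar u_j)\prod_{l=2}^mK_{j\alpha_l}(z_l).$$

This has a pole along $z_I=\omega$ whenever the entries $K_{j\alpha_l}$ are all nonzero. Part 1 follows because $\mathcal D(\emptyset)$ has no kernels of order two or more. If row $j$ had two nonzero entries, one could choose $\alpha_2\ne\alpha_3$, making all the tone sets used mixed. This proves part 2. ∎

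For the rest of this appendix the input is $x$ and the operating point is regular. Let $P_k$ consist of the nodes of $u_l$ and $v_l$ for $l<k$. Let $Q_k$ consist of $P_k$ and the nodes of $v_k$. Both sets are closed.

**Proposition E.** *For $0\le k\le d$, there is no relation*

$$\sum_ih_i\,a_i(u_{k,i})\in\mathcal N_\omega+\mathcal D(P_k)\tag{C.2}$$

*in which, for some $i$, $h_i$ has a pole at $\omega$ and $a_i$ has degree at least two. Here all $a_i$ are required to have infinite degree unless $Z_1,\dots,Z_d$ are FIR.*

**Proof.** Use induction on $k$. The case $k=0$ is Proposition D.1.

Let $k\ge1$. The induction hypothesis implies the following, for any row $t$ of rational functions and any $\theta\neq0$:

$$tK_k\text{ has a pole at }\theta\quad\Longrightarrow\quad t\,u_k\notin M_\theta(P_k).\tag{C.3}$$

Indeed, $t\,u_k=\sum_l(tK_k)_l\,\gamma_{k,l}(u_{k-1,l})$, and $M_\theta(P_k)\subset\mathcal N_\theta+\mathcal D(P_{k-1})$ by (F1).

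Suppose (C.2) holds. By (F1) and (F2), terms with $h_i$ regular at $\omega$, or with $a_i$ of degree below two, can be discarded. Choose a remaining index $i$. By (a), row $i$ of $K_k$ has a pole $\rho$, so (C.3) gives $u_{k,i}\notin M_\rho(P_k)$.

Apply Proposition C to the remaining nodes. Let $\delta\ge2$ be the largest degree of an $a_i$ with $\lambda_i\ne0$.

*Case $\delta=\infty$.* Let $L(z)$ be the linearized transfer matrix from $x$ to $u_k$. It is a product of the $K_l$ and nonsingular constant diagonal matrices. For large $m$, (B.5) on single tones says that

$$\Big(\lambda_i^m\,h_i(\rho^mz)\,a_i^{(m+1)}(\bar u_{k,i})\Big)_i\;L(z)$$

is regular at $\omega_m$. The matrix $L^{-1}$ is also regular there for large $m$, whereas each $h_i(\rho^mz)$ has a pole. Thus $\lambda_i^ma_i^{(m+1)}(\bar u_{k,i})=0$ for all large $m$, contrary to $\delta=\infty$.

*Case $\delta<\infty$.* Then $Z_k$ is FIR. Take $m=\delta-1$. For $\lambda_i\ne0$, the series $a_i^{(m)}(u_{k,i})$ equals $a_i^{(\delta)}(\bar u_{k,i})\,u_{k,i}$. Hence (B.5) gives $t\,u_k\in M_{\omega_m}(P_k)$ for a row $t$ with a pole at $\omega_m$. Since $t=(tK_k)Z_k$ and $Z_k$ has no pole, $tK_k$ has a pole there too. This contradicts (C.3). ∎

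Consider now the following two properties.

**(R$_k$)** For every $j$ there are $\omega$ and $h_1,\dots,h_N$, with $h_j$ having a pole at $\omega$, such that

$$\sum_ih_i\,\gamma_{k+1,i}(u_{k,i})\in\mathcal N_\omega+\mathcal D(Q_k).$$

**(C$_k$)** For every $j$ there are an index $i$ and a pole $\rho$ of $(K_k)_{ij}$ such that $u_{k,i}\in M_\rho(Q_k)$.

**Proposition F.**

1. *For $1\le k\le d$, (R$_k$) implies (C$_k$), and (C$_k$) implies (R$_{k-1}$).*
2. *(R$_0$) implies that $Z_0$ is trivial.*
3. *If $Z_0=I$, then (C$_1$) implies, for all $j$ and $m\ge1$,*

$$g_{1,j}^{(m)}(\bar x_j)/g_{1,j}'(\bar x_j)=\gamma_{1,j}^{(m)}(\bar x_j)/\gamma_{1,j}'(\bar x_j).\tag{C.4}$$

**Proof.** *Part 1.* Assume (R$_k$), and suppose that some $u_{k,i}\notin M_\rho(Q_k)$. Apply Proposition C to all the nodes of $u_k$. Choose $j$ with $\lambda_j\ne0$, and use the relation that (R$_k$) supplies for $j$.

The nodes of $Q_k$ and $u_k$ lie in $\mathcal D(P_k)$. Therefore (B.5) with $m=1$ is a relation (C.2), in which $h_j(\rho z)$ has a pole at $\omega_1$ and $\gamma_{k+1,j}'$ has degree at least two. Proposition E forbids this. So $u_{k,i}\in M_\rho(Q_k)$ for all $i$ and $\rho$, and (a) gives (C$_k$).

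For the second implication, use

$$u_{k,i}=\sum_l(K_k)_{il}\,\gamma_{k,l}(u_{k-1,l}),\qquad M_\rho(Q_k)\subset\mathcal N_\rho+\mathcal D(Q_{k-1}).$$

*Part 2.* Since $v_0=x$, the elements of $\mathcal D(Q_0)$ have no mixed kernels. By Proposition D.2, every row of $K_0$ has one nonzero entry. These entries lie in different columns because $K_0$ is invertible.

Let $H=(K_0)_{j\alpha}\ne0$. Choose $m\ge3$ with $\gamma_{1,j}^{(m)}(\bar u_{0,j})\ne0$, and put all $m$ tones in channel $\alpha$. Only the $j$th term of (C.1) survives. On these tone sets, the kernels of $\mathcal D(Q_0)$ depend only on $z_I$. Dividing the relation by $h_j(z_I)$ shows that $\prod_{l=1}^mH(z_l)$ is constant on $z_I=\omega$.

Keep $z_3,\dots,z_m$ generic, and let $z_1$ vary with $z_2$ compensating. It follows that $H$ has no zero or pole. So $H$ is a constant times a power of $z$.

*Part 3.* Here $u_0=v_0=x$ belongs to every $\mathcal N_\rho$. Property (C$_1$) gives $u_{1,i}-\sum_lp_l\,v_{1,l}\in\mathcal N_\rho$ for some $p_l\in\mathcal O_\rho$. Evaluate this on $m$ tones in channel $j$, and put $t=\sum_lp_l(W_1)_{lj}$. Then

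$$(K_1)_{ij}(z)\,\gamma_{1,j}^{(m)}(\bar x_j)-t(z)\,g_{1,j}^{(m)}(\bar x_j)$$

is regular at $\rho$ for every $m\ge1$. Eliminate $t$ between orders $1$ and $m$. Since $(K_1)_{ij}$ has a pole at $\rho$, (C.4) follows. ∎

*Removing a stage.* If $Z_0$ is trivial, it can be moved through $G_1$: one has $G_1Z_0=TG_1'$, with $T$ trivial and $G_1'$ a distortion. Absorbing $T$ into $W_1$ gives a model with $Z_0=W_0=I$ and the same sources and outputs.

Suppose that in this normalized model

$$g_{1,j}=\mu_j\gamma_{1,j}+\beta_j\qquad(j=1,\dots,N).\tag{C.5}$$

Take $F_1^{-1}(x)$ as the new observation. Absorb the gains $\mu_j$ into $W_1$, and pass the constants on to $G_2$, or to the output if $d=1$. The result is a mixture and mirror of depth $d-1$. They satisfy the same assumptions and have the same outputs up to constants.

*End of the proof.* For white independent outputs, (B.2) gives (R$_d$) at every regular point, with all $h_i=(z-1)^{-1}$. By Proposition F, $Z_0$ is trivial. This proves the case $d=0$.

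For $d\ge1$, normalize to $Z_0=I$ and apply Proposition F again. Equation (C.4) with $m=2$ holds on a dense set, hence everywhere. Integrating it gives (C.5). Removing the stage and using induction on $d$ proves (3), together with the assertions about the internal signals. ∎

## Appendix D. Proof of Proposition 2

*Sufficient condition.* Transformations of separate independent processes are independent.

*Necessary condition.* Use induction on $d$. For $d=0$, (B.3) and Proposition D.2 show that $K_0$ is a permutation times a diagonal filter. This gives (4).

Let $d\ge1$. Call $i$ *separated* if the map $y\mapsto s_i$ on $\mathcal X$ depends on only one channel of $y$. If every index is separated, these channels are distinct and (4) follows, because $y\mapsto s$ is a homeomorphism. Suppose, for a contradiction, that the set $J$ of nonseparated indices is nonempty.

*Step 1: choice of the operating point.* Use input $y$. By analyticity, all operating points are regular. The poles of each $\varphi_i'$ are countable in number and nonreal, and they occur in conjugate pairs.

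Consider the nonconstant functions of $t\in\mathbb R^N$ of the form

$$\prod_{i\in I_0}\frac{p_i-t_i}{p_i'-t_i},\tag{D.1}$$

where $I_0\subset\{1,\dots,N\}$ and $p_i,p_i'$ are poles of $\varphi_i'$. Choose the operating point so that none of these functions takes a value in $\rho^{\mathbb Z}$ at $t=\bar s$, for any $\rho\in\Pi$. This excludes only countably many null sets of values $\bar s$.

*Step 2: every pole of a nonseparated source is matched.* Let $Q$ consist of all nodes except those of $s$. The claim is that

$$s_i\in M_\rho(Q)\qquad\text{for all }i\in J\text{ and all }\rho.\tag{D.2}$$

For $i\notin J$, the signal $\varphi_i(s_i)$ has no mixed kernels. The logarithmic terms of $e$ lie in $\mathcal D(Q)$, since $v_{k-1}=G_k^{-1}(r_k)$. Hence (B.3) gives

$$(z-1)^{-1}\sum_{i\in J}\varphi_i(s_i)\in\mathcal N_1^{\rm mix}+\mathcal D(Q).$$

Suppose (D.2) fails at $\rho$. Proposition C supplies a nonzero vector $(\lambda_i)_{i\in J}$. Fix a mixed tone set $T$, and put

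$$b_{i,l}=\sum_{|\mathcal P|=l}\ \prod_{B\in\mathcal P}s_i\langle B\rangle,\qquad 1\le l\le|T|,$$

where the sum is over partitions of $T$. For all large $m$, (B.5) says that

$$\sum_{i,l}\lambda_i^m\,\varphi_i^{(m+l)}(\bar s_i)\,b_{i,l}=0\qquad\text{on }z_T=\rho^{-m}.\tag{D.3}$$

Give the auxiliary variables of $T$ generic values, so that all these identities specialize and every nonzero $b_{i,l}$ remains nonzero. After a common denominator is cleared, the $b_{i,l}$ become polynomials $\sum_nb_{i,l,n}\eta^n$ in $\eta=z_T$. Multiplying (D.3) by $\varepsilon^m/m!$ and summing over $m$ shows that

$$\sum_{i,n}\ \sum_l b_{i,l,n}\,\varphi_i^{(l)}\big(\bar s_i+\varepsilon\lambda_i\rho^{-n}\big)\tag{D.4}$$

is a polynomial in $\varepsilon$. By (e), this identity extends meromorphically to $\mathbb C$.

Call $i$ *present* if $\lambda_i\ne0$ and some $b_{i,l}\ne0$. Suppose such an index exists. A term $(i,n)$ of (D.4) with $\lambda_i\ne0$ and some $b_{i,l,n}\ne0$ has a pole at

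$$\varepsilon=\rho^n(p-\bar s_i)/\lambda_i$$

for every pole $p$ of $\varphi_i'$, because its highest derivative dominates. Another term must have a pole at the same point. Since $|\rho|\ne1$, for each present $i$ and each such $p$ there are a present $i'$ and a pole $p'$ of $\varphi_{i'}'$ with

$$(i',p')\ne(i,p),\qquad\frac{p-\bar s_i}{\lambda_i}\in\rho^{\mathbb Z}\,\frac{p'-\bar s_{i'}}{\lambda_{i'}}.\tag{D.5}$$

Start from any such pair $(i,p)$, pass to $(i',p')$, and continue from $(i',\overline{p'})$. Stop when a source index first repeats. Multiply the relations (D.5) around the resulting cycle. The $\lambda$'s cancel, leaving a product (D.1) whose value at $\bar s$ lies in $\rho^{\mathbb Z}$.

This product is nonconstant. In a cycle of length one its two poles differ by (D.5). In a longer cycle the second index contributes two distinct conjugate poles. This contradicts Step 1, so no index is present.

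Now fix $i$ with $\lambda_i\ne0$. For every mixed $T$ we have $b_{i,1}=b_{i,2}=0$. Thus both $s_i-\bar s_i$ and $(s_i-\bar s_i)^2$ have no mixed kernels. On periodic inputs of any fixed period, their samples at time zero are real analytic functions. Each is therefore a sum of functions of single channels.

Write $s_i[0]-\bar s_i=\sum_\alpha c_\alpha(y_\alpha)$, with $c_\alpha(\bar y_\alpha)=0$. Additivity of the square gives

$$c_\alpha(y_\alpha)\,c_\beta(y_\beta)=0\qquad(\alpha\ne\beta).$$

Only one channel occurs. It is the same for every period, because $s_i$ is already nonconstant on constant inputs. Periodic signals are dense in $\mathcal X$, so $i$ is separated. This contradicts $i\in J$ and proves (D.2).

*Step 3: return to input $x$.* Fix $i\in J$ and $\rho$. By (D.2), some combination

$$\sigma=s_i-\sum_{q\in Q}h_q\,q,\qquad h_q\in\mathcal O_\rho,$$

belongs to $\mathcal N_\rho$ with input $y$. Denote its series for the two inputs by $\sigma^y$ and $\sigma^x$. The chain rule gives

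$$\sigma^x\langle I\rangle=\sum_{\mathcal P}\ \sum_{\alpha:\mathcal P\to\{1,\dots,N\}}\sigma^y\langle\mathcal P,\alpha\rangle\prod_{B\in\mathcal P}y_{\alpha(B)}\langle B\rangle.\tag{D.6}$$

Here $(\mathcal P,\alpha)$ has one tone for each block $B$, with variable $z_B$ and channel $\alpha(B)$. For individual signals, (D.6) holds at roots of unity and hence identically. It is preserved under multiplication by $h(z_I)$.

The terms with at least two blocks have no pole along $z_I=\rho$. The one-block terms form an $\mathcal O_\rho$-combination of the nodes of $y=v_d$. Hence $\sigma^x\in M_\rho(Q_d)$.

Every member of $Q$ also lies in $M_\rho(Q_d)$ with input $x$. The nodes of $u_0,\dots,u_{d-1}$ belong to $Q_d$, and (F2) applies to $r_{k,j}=g_{k,j}(v_{k-1,j})$. Therefore $s_i\in M_\rho(Q_d)$ for every $\rho$. By (c), this single row $i$ establishes (C$_d$).

*Step 4: induction.* Proposition F shows that $Z_0$ is trivial. Normalize to $Z_0=I$, which leaves $J$ unchanged, and repeat Steps 1–3. Proposition F now gives (C.4) for all $m$ at one operating point. By analyticity, (C.5) holds everywhere.

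Remove the stage as in Appendix C. The resulting model has depth $d-1$, satisfies (a)–(e), and has the same outputs up to constants. By induction all its sources are separated, contrary to $J\ne\emptyset$. ∎
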